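# The Exact Completely Bounded Norm of the Counting Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal maximum error of a factorization mechanism for private counting over $T$ steps is proportional to the completely bounded norm (cb norm) of the counting matrix $M_{\mathsf{count}}$. The best previous bounds on this norm leave a gap of order $\log^{-1/3}T$. We determine it exactly for every $T$. It is given by one integral of the unique fixed point of an explicit map on functions on the circle, in which $T$ is only a scalar parameter. For $T\ge2$, iterating the map converges geometrically, and $j$ steps give error $O((C/\log^2T)^{j+1})$ with absolute constants. The fixed point also yields an optimal factorization into lower-triangular matrices. For $T\geq 2$ we obtain closed-form bounds as well, whose explicit gap is $O(1/\log^2T)$ and is about $0.01$ at $T=10^6$.

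## 1 Introduction

A curator who reports a running total, such as the number of positive tests in an epidemic, reveals something about each participant at every later step. Differential privacy under continual observation [DNPR10, CSS11] limits this leakage by adding noise. Henzinger and Upadhyay [HU22] argued that the usefulness of such reports depends on the constants in the error, and they gave bounds with an additive gap of about $1+\frac1\pi$. Subsequent work narrowed the gap until it vanished in the limit [HKU25, HKUU26], though slowly. This leaves the following question:

> What is the exact error of the best factorization mechanism for a stream of a given finite length?

The factorization mechanism [ENU20, MNT20] writes a workload as $M=LR$ and, on input $v$, releases $L(Rv+g)$ for a Gaussian vector $g$. Up to a factor depending only on the privacy parameters, the largest standard deviation of an answer is $\|L\|_{2\to\infty}\|R\|_{1\to2}$. This is the largest row norm of $L$ times the largest column norm of $R$. Its minimum over all factorizations is $\|M\|_{\mathsf{cb}}$, also written $\gamma_2(M)$. For counting, the workload is the $T\times T$ matrix

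$$M_{\mathsf{count}}[j,k]=\begin{cases}1&j\ge k\\0&j<k.\end{cases}$$

We write $D_u$ for the diagonal matrix with diagonal $u$, and $\|\cdot\|_{\mathsf{tr}}$ for the trace norm. The norm $\|\cdot\|$ is the Euclidean norm on vectors and the $L^2(-\pi,\pi)$ norm on functions. Logarithms are natural, and $\gamma_E$ is Euler's constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.1 Our results

**Computing $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$.** Let $\mathcal H$ be the Hilbert transform on the circle, so that $\mathcal H\cos n\theta=\sin n\theta$ and $\mathcal H\sin n\theta=-\cos n\theta$. Put $\ell(\theta)=\operatorname{artanh}(\sin\theta)$. For a real $2\pi$-periodic function $b$, define

$$\Phi(b)=-\mathcal H\arctan\mathcal H\tanh(2T\ell+b),$$

$$\Gamma(b)=\frac12\sqrt{1+\left(\frac2\pi\int_0^{\pi/2}\frac{\tanh(2T\ell(\theta)+b(\theta))}{\sin\theta}\,\mathrm d\theta\right)^2}.$$

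**Theorem 1.** *For every $T\ge1$, the map $\Phi$ has exactly one fixed point $\beta$ in real $L^2(-\pi,\pi)$. It is real analytic, and*

$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}=\Gamma(\beta).\tag{1}$$

*Let $b_0=0$ and $b_{j+1}=\Phi(b_j)$. There are absolute constants $C$ and $\rho_*<1$ such that, for all $T\ge2$ and $j\ge0$,*

$$\big|\Gamma(b_j)-\|M_{\mathsf{count}}\|_{\mathsf{cb}}\big|\le C\min\left\{\rho_*,\frac{C}{\log^2T}\right\}^{j+1}.\tag{2}$$

The constants in eq. (2) do not depend on $j$. Thus, for any fixed $a>0$, taking $j=\lceil a\log T/\log\log T\rceil$ gives error $O(T^{-a})$ as $T\to\infty$. This is smaller than every power of $1/\log T$.

The proof starts from the dual problem, which maximizes the trace norm of $D_uM_{\mathsf{count}}D_v$. The inverse of this matrix is bidiagonal, so inverse spectral theory lets us take its singular values as the variables. The optimality conditions then become an identity between polynomials. On the unit disk, this identity says that two analytic functions have real parts related by $\arctan$ and imaginary parts related by $\tanh$. That is the equation $\beta=\Phi(\beta)$.

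**Bounding $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$ in closed form.** Let

$$t_k=\sin\frac{(2k-1)\pi}{4T},\qquad\kappa=\frac1T\sum_{k=1}^T\frac1{t_k},\qquad\Lambda=\frac{\log T+\gamma_E+\log(16/\pi)}{\pi}.$$

We show in Lemma 3 that $\Gamma(0)=\frac12\sqrt{1+\kappa^2}$ and $0\le\kappa-2\Lambda\le\frac{\pi}{288T^2}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $T\ge2$,*

$$\frac c{\kappa^2}\le\|M_{\mathsf{count}}\|_{\mathsf{cb}}-\frac12\sqrt{1+\kappa^2}\le\frac7{2\kappa(4\kappa-7)}.$$

For example, at $T=10^6$ the norm lies between $5.123$ and $5.135$.

**An optimal factorization.** Let $\psi$ be the analytic function on the unit disk with $\psi(0)=0$ and boundary imaginary part $\beta$. Persymmetric Jacobi matrices are recalled in Section 2.

**Theorem 3.** *For $1\le k\le T$, the equation $4T\arctan\tau+\psi(\tau)=(T+1-k)\pi$ has exactly one solution $\tau_k\in(0,1)$. Let $a_1,\dots,a_{2T-1}$ be the off-diagonal entries of the persymmetric Jacobi matrix with eigenvalues $\pm\frac{1-\tau_k^2}{1+\tau_k^2}$. Define $w=(v_1,u_1,\dots,v_T,u_T)$ by*

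$$w_T=w_{T+1}=a_T^{-1/2},\qquad w_mw_{m+1}=1/a_m.\tag{3}$$

*If $D_uM_{\mathsf{count}}D_v=U_1\Sigma U_2^\top$ is a singular value decomposition, then $L=D_u^{-1}U_1\Sigma^{1/2}$ and $R=\Sigma^{1/2}U_2^\top D_v^{-1}$ form a factorization attaining $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$. An orthogonal change of the inner basis makes both factors lower triangular.*

Formula (1) is exact but not elementary. We count steps of $\Phi$ on functions and do not analyze their discretization. We also make no claim that the optimal factors are as cheap to store as the Toeplitz factors of [HU22].

### 1.2 Detailed Comparison with Previous Works

The norm $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$ is the norm of triangular truncation. Angelos, Cowen and Narayan [ACN92] found its leading term $\frac{\log T}\pi$ and treated small sizes. Mathias [Mat93a] bounded it by cosecant sums of the same form as $\kappa$. Matoušek, Nikolov and Talwar [MNT20] used the lower bound $\mu_T=\|M_{\mathsf{count}}\|_{\mathsf{tr}}/T$, which equals $\Lambda+o(1)$ [HKU25].

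On the constructive side, the square-root factorization of [HU22] costs $\frac{\log T}\pi+1.066\ldots+o(1)$, as computed in [HKU25]. The additive constant was lowered to about $0.981$ in [HU25] and to $0.846$ in [HKU25].

The closest work is by Henzinger, Kalinin, Upadhyay and Upadhyay [HKUU26]. They identified the limiting constant $0.7018\ldots$ by proving

$$\sqrt{\frac{2T}{2T+1}\mu_T^2+\frac{T+1}{4T+2}}\le\|M_{\mathsf{count}}\|_{\mathsf{cb}}\le\mu_T+O(\log^{-1/3}T).$$

Upadhyay [Upa26] gave further dual witnesses that beat $\mu_T$. The left side above equals $\Gamma(0)+O(\log T/T)$, so $\Gamma(0)$ alone is no real improvement on it. Theorem 2 shows that this lower bound falls short by $\Theta(1/\log^2T)$ as $T\to\infty$, and Theorem 1 removes the remaining gap. The paper [HKUU26] also treats the mean squared error, which we do not consider.

Earlier iterative methods for factorization problems [Wat96, DMR+22] update vectors of length $T$. The triangularization in Theorem 3 is from [DMR+22]. Lemma 1 is in the spirit of Krein's work on strings with a prescribed spectrum [Kre52]. Our use of a Pell-type identity follows the classical treatment of Chebyshev and Bernstein–Szegő polynomials. Replacing many root equations by one nonlinear integral equation has a precedent in the Bethe ansatz [DdV92].

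## 2 Concepts from operator algebra and function theory

**The dual form.** The cb norm satisfies [Haa80, Mat93b]

$$\|M\|_{\mathsf{cb}}=\max_{\|u\|=\|v\|=1}\|D_uMD_v\|_{\mathsf{tr}},\tag{4}$$

and we may take $u,v\ge0$. Repeated or zero rows and columns do not affect the cb norm.

**Jacobi matrices.** A Jacobi matrix $J$ is a real symmetric tridiagonal matrix with positive off-diagonal entries $a_m$. Its eigenvalues are simple, and the top right entry of $(z-J)^{-1}$ is $\prod_m a_m/\det(z-J)$. It is *persymmetric* if reversing the order of the indices leaves it unchanged. Every finite set of distinct reals is the spectrum of exactly one persymmetric Jacobi matrix [Hoc74, dBG78].

**The Hilbert transform.** The operator $\mathcal H$ is convolution with $\frac1{2\pi}\cot\frac\theta2$. It has norm $1$ on $L^2$ and commutes with differentiation. If $f$ is analytic on the closed disk and $f(0)=0$, then $\operatorname{Im}f=\mathcal H\operatorname{Re}f$ and $\operatorname{Re}f=-\mathcal H\operatorname{Im}f$ on the circle. We use two classical estimates:

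$$\big\||\sin\theta|^{1/4}\mathcal Hg\big\|\le C\big\||\sin\theta|^{1/4}g\big\|,\tag{5}$$

$$\int_{-\pi}^\pi e^{|\mathcal Hg|/2}\,\mathrm d\theta\le C\quad\text{if $g$ is real and }|g|\le\pi/2.\tag{6}$$

The first holds because $|\sin\theta|^{1/2}$ is an $A_2$ weight [HMW73]. The second is Zygmund's inequality [Zyg02, Chapter VII].

Let $\mathcal X$ consist of the real, periodic, absolutely continuous $g$ with $g'\in L^2$ and $g(-\theta)=g(\theta+\pi)=-g(\theta)$. On $(0,\pi/2)$ we also use the variable $y=\ell(\theta)$, for which $\sinh y=\tan\theta$. Define

$$x(\tau)=\frac{1-\tau^2}{1+\tau^2},\qquad I_x[g]=\frac2\pi\int_0^\infty\frac{g\,\sinh y}{\sinh^2y+x^2}\,\mathrm dy.$$

For $g\in\mathcal X$, let $f$ be the odd analytic function on the disk with boundary imaginary part $g$. Summing the Fourier series gives

$$f(\tau)=\sqrt{1-x^2}\,I_x[g]\qquad(0<\tau\le1,\ x=x(\tau)).\tag{7}$$

In particular, $-(\mathcal Hg)(0)=I_0[g]=\frac2\pi\int_0^{\pi/2}\frac{g(\theta)}{\sin\theta}\,\mathrm d\theta$.

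## 3 Proofs of the Main Results

Write $M=M_{\mathsf{count}}$ and $\gamma=\gamma_T=\|M\|_{\mathsf{cb}}\ge1$. We begin with three lemmas. For $\sigma_1>\dots>\sigma_T>0$, put

$$c_k=\prod_{j\ne k}\frac{\sigma_k^2}{\sigma_k^2-\sigma_j^2},\qquad N(\sigma)=\sum_k|c_k|\sigma_k.$$

The sign of $c_k$ is $(-1)^{k-1}$.

**Lemma 1.** *If $u,v$ have positive entries, then the singular values $\sigma_k$ of $A=D_uMD_v$ are distinct and $\|u\|\|v\|\ge N(\sigma)$. Every sequence $\sigma_1>\dots>\sigma_T>0$ occurs with equality.*

*Proof.* Let $w=(v_1,u_1,\dots,v_T,u_T)$. The matrix $A^{-1}$ is bidiagonal. After reordering coordinates and changing their signs, $\left(\begin{smallmatrix}0&A^{-1}\\A^{-\top}&0\end{smallmatrix}\right)$ becomes the Jacobi matrix $J$ with zero diagonal and $a_m=1/(w_mw_{m+1})$. Its eigenvalues are $\pm1/\sigma_k$, so the $\sigma_k$ are distinct.

Let $p_k,q_k$ be the left and right unit singular vectors of $A$. The unit eigenvector of $J$ for $1/\sigma_k$ has end coordinates $\pm q_k[1]/\sqrt2$ and $\pm p_k[T]/\sqrt2$. Since $\det A=\prod_mw_m$, we have $\prod_ma_m=v_1u_T\prod_j\sigma_j^{-2}$. The residue of the corner entry of $(z-J)^{-1}$ at $1/\sigma_k$ therefore gives

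$$|q_k[1]\,p_k[T]|=v_1u_T|c_k|/\sigma_k.$$

The first column of $A$ is $v_1u$ and its last row is $u_Tv^\top$. Hence

$$v_1\langle p_k,u\rangle=\sigma_kq_k[1],\qquad u_T\langle q_k,v\rangle=\sigma_kp_k[T].$$

It follows that $\sum_k|\langle p_k,u\rangle\langle q_k,v\rangle|=N(\sigma)$. The inequality is now Cauchy–Schwarz.

Conversely, take the persymmetric Jacobi matrix with spectrum $\{\pm1/\sigma_k\}$. Negating its diagonal negates its spectrum, so its diagonal is zero by uniqueness. Define $w$ by eq. (3). Then $w$ is a palindrome, so $v_1=u_T$ and $\|u\|=\|v\|$. Every eigenvector is symmetric or antisymmetric, so $|q_k[1]|=|p_k[T]|$. Thus Cauchy–Schwarz is an equality. ∎

**Lemma 2.** *We have $\gamma_T=\max_\sigma\sum_k\sigma_k/N(\sigma)$, with the maximum attained at some $\sigma_1>\dots>\sigma_T>0$.*

*Proof.* By eq. (4), Lemma 1 and continuity, the supremum is $\gamma_T$. We prove attainment by induction, the case $T=1$ being trivial. Append $\sigma_T=\epsilon$ to a maximizer for $T-1$. The numerator grows by $\epsilon$ and the denominator changes by $O(\epsilon^2)$, so $\gamma_T>\gamma_{T-1}$.

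Deleting a row or column of $M$ leaves the counting matrix of order $T-1$ with one repeated or zero column or row. A pair $u,v$ with a zero entry therefore has value at most $\gamma_{T-1}$ in eq. (4). So a nonnegative maximizing pair is positive, and Lemma 1 applies to it. ∎

**Lemma 3.** *Let $s_0=\tanh(2T\ell)$ and $r_0=-\mathcal Hs_0$. Then*

$$r_0(\theta)=\frac{\sec\theta}T\sum_k\frac{t_k}{t_k^2+\tan^2\theta},\qquad I_0[s_0]=\kappa.$$

*Moreover, $\kappa\le\sqrt{2T}$ and $0\le\kappa-2\Lambda\le\frac\pi{288T^2}$.*

*Proof.* Take the logarithmic derivative of $\cosh2Ty=\prod_k(1+\sinh^2y/t_k^2)$. Since $x(e^{i\theta})=-i\tan\theta$, the result says that $s_0$ is the boundary imaginary part of

$$\frac{2\tau}{1+\tau^2}\cdot\frac1T\sum_k\frac1{x(\tau)+t_k}.$$

This function is odd and analytic on the closed disk. Its real part gives the formulas for $r_0$ and $I_0[s_0]=r_0(0)$. The same product gives $\sum_kt_k^{-2}=2T^2$, whence $\kappa^2\le2T$.

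The standard integral $\int_0^\infty\operatorname{sech}^2t\,\log t\,\mathrm dt=\log\frac\pi4-\gamma_E$ and integration by parts give

$$\kappa=\frac2\pi\int_0^\infty\frac{\tanh2Ty}{\sinh y}\,\mathrm dy=2\Lambda+\frac2\pi\int_0^\infty(1-\tanh2Ty)\left(\frac1y-\frac1{\sinh y}\right)\mathrm dy.$$

To finish, use $0\le\frac1y-\frac1{\sinh y}\le\frac y6$ and $\int_0^\infty t(1-\tanh t)\,\mathrm dt=\frac{\pi^2}{24}$. ∎

### 3.1 Proof of the Exact Formula

#### 3.1.1 Proof of eq. (1) in Theorem 1

**The optimality conditions.** For a rational function $f$, write $f^*(z)=f(-z)$. Put $\mu_k=(-1)^{k-1}\sigma_k$ and

$$P=\prod_k(1-\mu_kz),\qquad W=PP^*,\qquad Q=P^*\sum_k\frac{c_k}{1+\mu_kz}.$$

Then $Q$ is a polynomial of degree at most $T-1$. The partial fraction expansion $1/W=\sum_kc_k/(1-\mu_k^2z^2)$ gives

$$PQ+P^*Q^*=2,\qquad Q(0)=1,\qquad N=\sum_kc_k\mu_k=-(PQ)'(0).\tag{8}$$

By eq. (8), the polynomial $\partial(PQ)/\partial\mu_k$ is odd. It has degree at most $2T-1$ and vanishes at $1/\mu_j$ for $j\ne k$. Therefore

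$$\frac{\partial(PQ)}{\partial\mu_k}=-\frac{\partial N}{\partial\mu_k}\,z\prod_{j\ne k}(1-\mu_j^2z^2).$$

Evaluating at $\zeta_k=1/\mu_k$ yields $\partial N/\partial\mu_k=2Q(\zeta_k)/P^*(\zeta_k)$.

From now on, let $\sigma$ be a maximizer from Lemma 2. The function $\sum_k|\mu_k|-\gamma N$ is stationary there, so

$$2\gamma Q(\zeta_k)=\operatorname{sgn}(\zeta_k)P^*(\zeta_k)\qquad(1\le k\le T).\tag{9}$$

**Two rational functions.** Define

$$F=\frac{2\gamma Q-P^*}P,\qquad G=\frac{2\gamma Q^*+P}{P^*}.$$

By eq. (9), their poles on the positive axis cancel, and

$$F=-(-1)^T+\sum_{k\text{ even}}\frac{d_k}{z+1/\sigma_k},\qquad G=(-1)^T+\sum_{k\text{ odd}}\frac{d_k}{z+1/\sigma_k},$$

where

$$d_k=-\frac{2P^*(\zeta_k)}{P'(\zeta_k)}=\frac4{\mu_k}\prod_{j\ne k}\frac{\mu_k+\mu_j}{\mu_k-\mu_j}.$$

Exactly $k-1$ factors in the product are negative, so $d_k>0$. Also $F(0)=2\gamma-1>0$ and $G(0)=2\gamma+1$.

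One of $F,G$ tends to $+1$ at infinity, and it has positive real part on the closed right half-plane. The other tends to $-1$. It is strictly decreasing on $[0,\infty)$, and its imaginary part has the sign opposite to $\operatorname{Im}z$. Hence $FG$ has exactly one zero in the closed right half-plane, a simple zero $z_0>0$.

Let $V=1-PQ$, an odd polynomial of degree at most $2T-1$, and let $Y=V+W/(2\gamma)$. Equation (8) gives

$$1-Y=\frac{FP^2}{2\gamma},\qquad1+Y=\frac{G(P^*)^2}{2\gamma},\qquad Y^2+FG\left(\frac W{2\gamma}\right)^2=1.\tag{10}$$

It also gives $V(1/\sigma_k)=(-1)^{k-1}$. So $V$ has $T-1$ positive zeros, their negatives, and the zero at the origin. In particular, *all zeros of $V$ are real*.

**Passing to the disk.** Substitute $z=z_0x(\tau)$. This maps the closed unit disk onto the closed right half-plane together with $\infty$, and it has simple poles at $\tau=\pm i$. As a function of $\tau$, the product $FG$ is even and analytic on the closed disk. Its only zero there is a double zero at $0$. It therefore has an odd analytic square root $K(\tau)$, real on $[-1,1]$, with

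$$K(1)=\sqrt{4\gamma^2-1}.\tag{11}$$

As $\tau=e^{i\theta}$ moves from $1$ to $i$, the point $z=-iz_0\tan\theta$ runs down the imaginary axis. One of $F,G$ stays in the right half-plane and tends to $1$. The other passes through the upper half-plane to $-1$. Thus $\arg FG$ changes by $\pi$, and $K(i)=i$.

Set $E=Y+iKW/(2\gamma)$. Equation (10) says that $E(\tau)E(-\tau)=1$. Since $K(-i)=-i$, we have $E\sim W/\gamma$ at $-i$, a pole of order $2T$. So $E$ has a zero of order $2T$ at $i$, and no other zero or pole in the closed disk. Consequently,

$$E=(-1)^TB^{2T}e^{i\psi},\qquad B(\tau)=\frac{1+i\tau}{1-i\tau},\tag{12}$$

for a function $\psi$ analytic on the closed disk. It is real on $[-1,1]$, because $|E|=|B|=1$ there.

**The boundary relations.** On the circle, write $K=r+is$ and $\psi=\alpha+i\beta$, and put $\xi=2T\ell+\beta$. For $|\theta|<\pi/2$ we have $B(e^{i\theta})=ie^{-\ell}$, so $E=e^{i(\alpha+i\xi)}$. Hence

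$$Y=\cos(\alpha+i\xi),\qquad\frac{KW}{2\gamma}=\sin(\alpha+i\xi).$$

On this arc $z$ is imaginary, so $W>0$ and $V$ is purely imaginary. Separating real and imaginary parts of $Y$ gives

$$\frac W{2\gamma}=\cos\alpha\cosh\xi,\qquad V=-i\sin\alpha\sinh\xi.\tag{13}$$

In particular $\cos\alpha>0$. After adding a multiple of $2\pi$ to $\psi$, we have $|\alpha|<\pi/2$ on the arc. Dividing $\sin(\alpha+i\xi)$ by $\cos\alpha\cosh\xi$ now gives

$$\alpha=\arctan r,\qquad s=\tanh(2T\ell+\beta).\tag{14}$$

By eq. (12), $\psi(\tau)+\psi(-\tau)$ is a real constant. At $\tau=i$ its real part is zero, because $r(\pm\pi/2)=0$. So $\psi$ is odd, and eq. (14) extends by oddness to the whole circle. Moreover,

$$r(\theta)>0\qquad(|\theta|<\pi/2).\tag{15}$$

Indeed, $r(0)>0$, and $\sin\alpha$ cannot vanish elsewhere on the arc, by eq. (13) and the reality of the zeros of $V$.

Both $K$ and $\psi$ vanish at $0$, so $r=-\mathcal Hs$ and $\beta=\mathcal H\alpha$. Equation (14) therefore gives $\beta=\Phi(\beta)$. Equations (7) and (11) give $\gamma=\Gamma(\beta)$.

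Finally, $\mathcal H$ and $\arctan$ do not increase distances, while $\tanh$ strictly decreases them. So $\|\Phi(b)-\beta\|<\|b-\beta\|$ for every $b\ne\beta$, and the fixed point is unique. ∎

#### 3.1.2 Proof of Theorem 3

For $\tau\in[0,1]$, put $\Theta(\tau)=4T\arctan\tau+\psi(\tau)$. By eq. (12), $KW/(2\gamma)=(-1)^T\sin\Theta$. We have $\Theta(0)=0$ and $\Theta(1)=T\pi+\alpha(0)>T\pi$. So there are points $1>\tau_1>\dots>\tau_T>0$ with $\Theta(\tau_k)=(T+1-k)\pi$.

Each such point gives a positive zero $z_0x(\tau_k)$ of $W$. Since $W$ has exactly $T$ positive zeros, the $\tau_k$ are unique and $1/\sigma_k=z_0x(\tau_k)$.

The ratio in Lemma 2 is invariant under scaling. By the proof of Lemma 1, the vectors in eq. (3) have equal norms and, once normalized, maximize eq. (4). The normalization does not change $L$ or $R$.

The trace norm is differentiable at invertible matrices, and the derivative of $\|D_uMD_v\|_{\mathsf{tr}}$ in $u_j$ is $(U_1\Sigma U_1^\top)[j,j]/u_j$. By Lagrange multipliers, $(U_1\Sigma U_1^\top)[j,j]$ is a constant multiple of $u_j^2$. Summing over $j$ shows that the constant is $\gamma$. Thus every row of $L$ has norm $\sqrt\gamma$. The same argument applies to the columns of $R$, and $LR=M$.

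Write $R=OR'$ with $O$ orthogonal and $R'$ lower triangular. Then $LO=M(R')^{-1}$ is also lower triangular, and the row and column norms are unchanged. ∎

### 3.2 Proof of Upper Bounds

We first establish the monotonicity of the fixed point.

**Lemma 4.** *For $0<\theta<\pi/2$, we have $\beta'>0$, $s'>0$ and $\beta'\ge s'/(1+r^2)$. In particular, $\beta\ge0$ and $s\ge s_0$ on $[0,\pi]$.*

*Proof.* Both $\operatorname{Re}K$ and $\operatorname{Re}\psi$ vanish on the vertical diameter. By eq. (15), $\operatorname{Re}K\ge0$ on the right half-disk. Since $\arctan$ is concave on $[0,\infty)$, the function $\arctan\operatorname{Re}K-\operatorname{Re}\psi$ is superharmonic there. It vanishes on the boundary by eq. (14), so it is nonnegative, and its outward normal derivative on the arc is nonpositive. By the Cauchy–Riemann equations, this says $s'/(1+r^2)\le\beta'$.

Put $\eta=(1-s^2)/(1+r^2)\in(0,1)$. Differentiating eq. (14) gives $\beta'\ge\eta(2T\ell'+\beta')$. Hence $\beta'>0$, and so $s'>0$. The last claim follows from $\beta(0)=0$ and $\beta(\pi-\theta)=\beta(\theta)$. ∎

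#### 3.2.1 Proof of the Upper Bound in Theorem 2

Let $\delta=K(1)-\kappa=I_0[s-s_0]\ge0$. Put $x_*=1/(2T)$, and choose $\tau_*\in(0,1)$ with $x(\tau_*)=x_*$. For every $g\in\mathcal X$,

$$I_0[g]-I_{x_*}[g]=\frac2\pi\int_0^\infty\frac{g\,\mathrm dy}{\sinh y\,(1+4T^2\sinh^2y)}.\tag{16}$$

By concavity of $\tanh$,

$$s-s_0\le\beta\operatorname{sech}^2(2Ty)\le\frac{\beta}{1+4T^2\sinh^2y}.$$

Equations (7) and (16), together with $\beta\ge0$, then give

$$\delta\le I_0[\beta]-I_{x_*}[\beta]\le\psi(1)-\psi(\tau_*)=\arctan(\kappa+\delta)-\psi(\tau_*).\tag{17}$$

It remains to bound $\psi(\tau_*)$ from below. We claim that

$$\operatorname{Re}\arctan(a-1+ih)\le\arctan a\qquad(a\ge0,\ |h|<1).$$

The left side $\phi$ lies in $(-\pi/2,\pi/2)$ and has the sign of $a-1$, so we may assume $a>1$. In that case

$$\cot2\phi=\frac{1-(a-1)^2-h^2}{2(a-1)}\ge-\frac{a-1}2\ge\frac{1-a^2}{2a}=\cot(2\arctan a),$$

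which proves the claim.

On the closed disk, $|\operatorname{Im}K|<1$ except at $\pm i$, where $K=\pm i$. So $\operatorname{Re}\arctan(K-1)$ is harmonic on the right half-disk and continuous on its closure. By the claim, it is at most $\operatorname{Re}\psi$ on the boundary. The maximum principle gives

$$\psi(\tau_*)\ge\arctan(K(\tau_*)-1).\tag{18}$$

Next, substitute $t=2T\sinh y$ in eq. (16). Use $\frac{\tanh t}t=\sum_{j\ge1}\frac2{t^2+\nu_j^2}$, where $\nu_j=(j-\frac12)\pi$. This gives

$$\kappa-I_{x_*}[s_0]\le\frac2\pi\int_0^\infty\frac{\tanh t}{t(1+t^2)}\,\mathrm dt=1-\sum_{j\ge1}\frac2{\nu_j^2(1+\nu_j)}<\frac23.$$

The last step holds because the first three terms of the sum exceed $0.315$, $0.0157$ and $0.0036$. For $T\ge2$, eq. (7), Lemma 4 and $\kappa\le\sqrt{2T}$ yield

$$K(\tau_*)\ge(1-x_*^2)\left(\kappa-\frac23\right)\ge\kappa-\frac23-\frac{\sqrt{2T}-2/3}{4T^2}\ge\kappa-\frac34.$$

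Also $\kappa\ge2\Lambda>1.84$ for $T\ge2$. Combining these facts with eqs. (17) and (18), we obtain

$$\delta\le\arctan(\kappa+\delta)-\arctan\left(\kappa-\frac74\right)\le\frac{\delta+7/4}{1+(\kappa+\delta)(\kappa-7/4)}.$$

Hence $\delta\le7/(\kappa(4\kappa-7))$. The function $t\mapsto\frac12\sqrt{1+t^2}$ is $\frac12$-Lipschitz, which proves the upper bound. ∎

#### 3.2.2 Proof of eq. (2) in Theorem 1

For $b\in\mathcal X$, write $s_b=\tanh(2T\ell+b)$ and $r_b=-\mathcal Hs_b$. Since $|\ell'|=\cosh\ell$, we have $s_b\in\mathcal X$ and $\Phi(b)=\mathcal H\arctan r_b\in\mathcal X$. Also $\Gamma(b)=\frac12\sqrt{1+r_b(0)^2}$. Every $r_b$ vanishes at $\pi/2$, so

$$\|r_b-r_{\tilde b}\|_\infty^2\le2\|r_b-r_{\tilde b}\|\,\|r_b'-r_{\tilde b}'\|.\tag{19}$$

**Large $T$.** Define

$$\|b\|_*=T^{-1/2}\|b'\|,\qquad\lambda=T|\ell|,\qquad\omega=1+(T|\sin\theta|)^{1/4}\le1+\lambda^{1/4}.$$

By eq. (5), $\|\omega\mathcal Hg\|\le C\|\omega g\|$ uniformly in $T$. Further, $|\ell'|\le e^\lambda$ and $\|e^{-\lambda}\|\le CT^{-1/2}$.

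Functions in $\mathcal X$ vanish on $\pi\mathbb Z$, so Cauchy–Schwarz gives $|b|\le\sqrt\lambda\,\|b\|_*$. On the unit ball of $\|\cdot\|_*$, it follows that $|2T\ell+b|\ge\frac32\lambda-\frac12$. The first two derivatives of $\tanh$ at $2T\ell+b$ are therefore $O(e^{-3\lambda})$. For $b,\tilde b$ in this ball and $d=\|b-\tilde b\|_*$, we obtain

$$|s_b'|\le Ce^{-2\lambda}(T+|b'|),\qquad|s_b-s_{\tilde b}|\le Cd\sqrt\lambda\,e^{-3\lambda},$$

$$|s_b'-s_{\tilde b}'|\le Ce^{-3\lambda}\left(|b'-\tilde b'|+d\sqrt\lambda\,(Te^\lambda+|\tilde b'|)\right).$$

Taking norms and applying $\mathcal H$ gives

$$\|\omega r_b'\|\le C\sqrt T,\qquad\|r_b-r_{\tilde b}\|\le\frac{Cd}{\sqrt T},\qquad\|\omega(r_b'-r_{\tilde b}')\|\le Cd\sqrt T.\tag{20}$$

By eq. (19), $\|r_b-r_{\tilde b}\|_\infty\le Cd$. In particular, $\|r_b-r_0\|_\infty\le C$.

If $|\tan\theta|\le T^{-1/2}$, then Lemma 3 and $t_k\asymp k/T$ give, for large $T$,

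$$|r_0(\theta)|\ge\frac1{2T}\sum_{t_k\ge T^{-1/2}}\frac1{t_k}\ge c\log T.$$

At all other $\theta$, we have $\omega\ge cT^{1/8}\ge c\log^2T$. Thus, for every $t$ between $r_b(\theta)$ and $r_{\tilde b}(\theta)$,

$$\left|\frac{\mathrm d}{\mathrm dt}\frac1{1+t^2}\right|\le\frac1{1+t^2}\le\frac{C\omega(\theta)}{\log^2T}.$$

Since $\Phi(b)'=\mathcal H[r_b'/(1+r_b^2)]$, eq. (20) now gives $\|\Phi(b)\|_*\le C/\log^2T$ and

$$\|\Phi(b)-\Phi(\tilde b)\|_*\le\frac{C}{\sqrt T\log^2T}\Big(\|\omega(r_b'-r_{\tilde b}')\|+\|r_b-r_{\tilde b}\|_\infty\|\omega r_{\tilde b}'\|\Big)\le\frac{Cd}{\log^2T}.$$

So there is an absolute $T_0$ such that, for $T\ge T_0$, the map $\Phi$ contracts the unit ball into the ball of radius $\rho=C/\log^2T\le\frac12$, with ratio $\rho$. Its fixed point there is $\beta$, by uniqueness. Hence $\|b_j-\beta\|_*\le\rho^{j+1}$, and

$$|\Gamma(b_j)-\gamma|\le\tfrac12\|r_{b_j}-r\|_\infty\le C\rho^{j+1}.$$

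**Fixed $T\ge2$.** Let $m_1(\theta)$ be the supremum of the slopes of the chords of $\arctan$ with one endpoint at $r(\theta)$. Define $m_2(\theta)$ in the same way for $\tanh$ and $\xi(\theta)$. Both are at most $1$.

Since $r(0)\ne0$, the function $m_1$ is bounded away from $1$ on some neighborhood $U$ of $\{0,\pi\}$. Since $|\xi|\ge2T|\ell|$ by Lemma 4, the function $m_2$ is bounded away from $1$ outside every neighborhood of $\{0,\pi\}$. Writing differences as chord slopes times increments gives

$$\|b_{j+1}-\beta\|\le\varrho\,\|b_j-\beta\|,$$

where $\varrho\le1$ is the operator norm of $m_1\mathcal Hm_2$ on $L^2$.

Suppose that $\varrho=1$, and take unit vectors $g_n$ with $\|m_1\mathcal Hm_2g_n\|\to1$. Then $\|m_2g_n\|\to1$, so $g_n\to0$ in $L^2$ outside every neighborhood of $\{0,\pi\}$. It follows that $g_n\to0$ in $L^1$. The kernel of $\mathcal H$ is bounded away from its singularity, so $\mathcal Hm_2g_n\to0$ in $L^2$ outside $U$. This gives $\limsup\|m_1\mathcal Hm_2g_n\|\le\sup_Um_1<1$, a contradiction. Therefore $\varrho<1$.

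For $T\ge2$, we have $|\ell|\le\frac14(|2T\ell+b_j|+|b_j|)$. Consequently,

$$\operatorname{sech}^2(2T\ell+b_j)\,|\ell'|\le4e^{|b_j|/4}.$$

By eq. (6), the right side is bounded in $L^2$ uniformly in $j$. Hence

$$\|b_{j+1}'\|\le\|r_{b_j}'\|\le\|s_{b_j}'\|\le\|b_j'\|+CT.$$

These norms grow at most linearly in $j$. Equation (19) gives $\|r_{b_j}-r\|_\infty^2\le C_T(j+1)\varrho^j$, so the convergence is geometric. Only finitely many $T$ lie below $T_0$, and enlarging $C$ and $\rho_*<1$ to cover them proves eq. (2). ∎

### 3.3 Proof of the Lower Bound in Theorem 2

We first show that $r$ is nonincreasing on $(0,\pi/2)$. On the upper half-disk, the function

$$\Xi=-\log|E|=-2T\log|B|+\operatorname{Im}\psi$$

is harmonic, and it is nonnegative by Lemma 4. So $\tanh\Xi-\operatorname{Im}K$ is superharmonic. It extends continuously to the boundary, where it vanishes. Its outward normal derivative is therefore nonpositive. By the Cauchy–Riemann equations,

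$$r'\le(1-s^2)\alpha'=\eta r'.$$

As $\eta<1$, we get $r'\le0$.

Thus $1+r^2\le1+K(1)^2=4\gamma^2$ on $[0,\pi/2]$. Integrating the inequality of Lemma 4 gives

$$\beta\ge\frac s{4\gamma^2}\ge\frac{s_0}{4\gamma^2}.$$

For $0<y\le1/(2T)$, it follows that $s-s_0\ge\operatorname{sech}^2(2)\,s_0/(4\gamma^2)$. In the same range, $s_0/\sinh y\ge cT$. Since $s\ge s_0$ for all $y>0$,

$$K(1)-\kappa=I_0[s-s_0]\ge\frac c{\gamma^2}.$$

The upper bound gives $\gamma\le C\kappa$, and the derivative of $\frac12\sqrt{1+t^2}$ exceeds $\frac13$ for $t\ge\kappa$. Therefore $\gamma-\frac12\sqrt{1+\kappa^2}\ge c/\kappa^2$. ∎
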